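# Learning From Instructors Who Were Once Students: Sharp Precision Thresholds in Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— A sensor that was trained by other sensors may later have to train its own successor. This paper determines for how many generations a label keeps its meaning when each training session contains $n$ observations. Every sensor is assumed to have some unknown reading that indicates a target state with precision at least $a$. For three or more equally likely states and one instructor per student, the worst-case lifetime of the label is of order $n$ if $1/2<a\le 1/\sqrt2$, and at least exponential in $n$ if $a>1/\sqrt2$. Several instructors consulted separately lower this threshold to another explicit value, which is $2/3$ for three states. Two instructors consulted at the same instants remove it. For four or more states, the thresholds are determined for every prior distribution.**

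***Index Terms*— Iterated learning, label noise, latent class models, minimax bounds, sensor networks.**

## I. Introduction

Sensors in a long-lived network are replaced one at a time, while ground truth is often available only at deployment. Virani, Phoha, and Ray [1] showed that a new sensor can learn its measurement model from the noisy labels of existing sensors whose confusion matrices are known and invertible. Once the original sensors have retired, however, every instructor is a former student, and whatever is known about it was learned from other sensors. This paper asks how long such a network can remember what its labels mean.

### A. Motivation

Consider a surveillance site that distinguishes people, animals, and vehicles. A calibrated camera trains a geophone, the geophone later trains a microphone, and so on. Each device has a signal pattern that usually indicates a person, and it must discover that pattern by comparing its readings with those of its predecessor.

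Calibration errors are expected to accumulate along this chain. The choice of a pattern is discrete, so one may hope that it is restored at each handover, as a bit is restored by a digital repeater. A designer needs to know how good the devices must be for this to happen.

### B. Prior Work

The observation model in [1] is the conditional independence model of Dawid and Skene [2]. Three simultaneous full-rank observers identify it up to a renaming of the states, by the theorem of Kruskal [3]; see also [4]. Ibrahim *et al.* [5] obtained recovery from pairwise statistics, again up to renaming. They require either a nearly pure response for every class or a sufficiently scattered collection of responses. In general, a pairwise table has a continuum of latent explanations, whose topology was studied by Mond *et al.* [6]. The lower bounds below exploit this familiar ambiguity.

Error accumulation has been studied in multihop sensor calibration [7] and in iterated learning [8]. Chazelle and Wang [9] showed that logarithmically growing sessions sustain a hypothesis from a finite class, and that slightly superlinear sessions sustain a Gaussian parameter. Their learners share one hypothesis and a known likelihood, whereas every sensor here has its own unknown model. Jackson *et al.* [10] showed that uncertainty about mutation rates prevents learning from binary messages relayed over long chains. To my knowledge, these works and their successors do not identify the sensor quality at which inheritance becomes stable.

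### C. Contributions

Let $b$ be the precision above which a reading is necessarily assigned to the target by the maximum likelihood classifier. A student of an oracle needs only $a>b$. The main result, Theorem 7, shows that a chain of single instructors needs $a^2>b$ to outlive order $n$ generations. It also gives the exact threshold for any fixed number of separately consulted instructors.

The positive results need one moderately precise reading for one class, and they do not require recovery of the measurement models. The matching lower bounds apply to every learning rule, even one that stores all past data and descends from an oracle. The case of simultaneous instructors follows readily from [3] and is included as a benchmark.

## II. Learning Problem Formulation

The state $X\in\{1,\dots,L\}$, $L\ge3$, has known prior probabilities $w_j>0$. State 1 is the target, and the other states are numbered so that $w_2=\min_{j\ne1}w_j$. Define

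$$\kappa=\frac1{w_1+w_2}>1,\qquad b=\kappa w_1,\qquad \langle r,r'\rangle=\sum_{j=1}^Lw_jr_jr'_j .$$

Norms and orthogonality in $\mathbb R^L$ refer to this inner product. Matrices carry the Frobenius norm, and $A^+$ is the pseudoinverse of $A$. The coordinate vectors are $e_j$, and their sum is $\mathbf 1$.

Sensor $s$ produces a reading $Y_s\in\{1,\dots,D\}$. Its measurement model consists of the likelihood vectors $\ell^s(y)=(p(Y_s=y\mid X=j))_j$, and reading $y$ has probability $p_s(y)=\langle\ell^s(y),\mathbf 1\rangle$. If $p_s(y)>0$, the *profile* of $y$ is

$$r^s(y)=\ell^s(y)/p_s(y)\ \in\ \Delta=\{r\ge0:\langle r,\mathbf 1\rangle=1\}.$$

The *precision* of a profile $r$ is $w_1r_1$, the posterior probability of the target. Let $F_s$ be the $D\times L$ matrix with entries $\sqrt{w_j}\,\ell^s_j(y)$. Fix $\sigma,\rho>0$ and $a\in(b,1]$.

*Assumption 1:* The matrix $F_s$ has rank $L$ and smallest singular value at least $\sigma$.

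*Assumption 2:* Sensor $s$ has an *alarm*, that is, a reading with probability at least $\rho$ and precision at least $a$.

Assumption 1 is a quantitative form of the qualification condition in [1]. Models satisfying both assumptions are called *admissible*, and they form a compact set.

Sensors $1-M,\dots,0$ are *founders*, with known admissible models. Sensors $1,\dots,k$ are *students*, with unknown admissible models. The instructors of student $s$ are $s-1,\dots,s-M$. A *session* consists of $n$ independent draws of the hidden state, with readings that are conditionally independent given the state. Different sessions are independent. Three modes of instruction are considered.

1) *Single:* $M=1$, and each student has one session with its instructor.
2) *Separate:* $M\ge2$, and each student has a two-sensor session with each instructor.
3) *Joint:* $M\ge2$, and each student has one session with all its instructors.

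A reading $y$ of sensor $k$ is *valid* if $\ell^k_1(y)>\ell^k_j(y)$ for all $j\neq 1$, so that the true maximum likelihood classifier assigns it to the target. The task is to name one valid reading. Let $\varepsilon_m(k,n)$ be the minimax failure probability in mode $m$. The minimum is over all rules that use the raw data of all sessions, and the maximum is over all admissible students.

Positive constants $c,C$ may change from line to line and may depend on $w,D,M,\sigma,\rho,a$. They never depend on $k$ or $n$.

## III. Technical Approach

This section first identifies what each mode reveals about two readings. It then constructs two recursive procedures and analyzes their limits.

### A. Relation Between Profiles and Observed Tables

By conditional independence, the joint probability table of two sensors is

$$P_{s,s'}=F_sF_{s'}^{\mathrm T},\qquad P_{s,s'}(y,z)=\langle\ell^s(y),\ell^{s'}(z)\rangle. \tag{1}$$

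The *window* of generation $s$ consists of sensors $s-1,s$ in mode 1, and of sensors $s-2,s-1,s$ otherwise. Its *tables* are the pair table in mode 1, the three pair tables in mode 2, and the triple table in mode 3. Each table is either estimated by a session or known from the founders' models.

Define a score for each mode by

$$S_1(r,r')=\langle r,r'\rangle,\qquad S_2(r,r')=\min_{0\le\lambda\le1}\|(1-\lambda)r+\lambda r'\|^2,$$

$$S_3(r,r')=\max_j\min(r_j,r'_j).$$

For an admissible window, the tables of mode $m$ determine $S_m(r^{s-1}(y),r^s(z))$ whenever both readings have positive probability. For $m=1$, this follows from (1). For $m=2$, any ordering $s,s',s''$ of the three sensors satisfies

$$F_sF_s^{\mathrm T}=P_{s,s'}\,P_{s'',s'}^{+}\,P_{s'',s},$$

because all three matrices $F$ have rank $L$. The norms of the profiles are therefore determined along with their inner products. For $m=3$, Theorem 11 in the Appendix determines the profiles up to a common permutation of coordinates, which leaves $S_3$ unchanged.

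The scores will be compared with the functions

$$g_1(a)=\frac{a^2}{w_1},\qquad g_2(a)=\frac{a^2}{w_1}+\frac{(1-a)^2}{1-w_1},\qquad g_3(a)=\frac a{w_1}.$$

These increase on $[w_1,1]$, and $g_1<g_2<g_3$ in its interior. The solutions of $g_m(a)=\kappa$ in this interval are

$$a_1=\sqrt b,\qquad a_2=w_1+\sqrt{w_1(1-w_1)(\kappa-1)},\qquad a_3=b, \tag{2}$$

and they satisfy $a_3<a_2<a_1$.

### B. Recursive Estimation

The first procedure passes on the whole measurement model. With $\widehat P_{s,s-1}$ denoting the empirical table, set

$$\widehat F_0=F_0,\qquad \widehat F_s=\widehat P_{s,s-1}\,(\widehat F_{s-1}^{+})^{\mathrm T}. \tag{3}$$

This is the inversion method of [1], written for joint frequencies and applied with the instructor's estimated model.

The second procedure, used when $a>a_m$, passes on a set $R_s$ of readings. It starts from a set $R_0$ containing one alarm of sensor 0. At generation $s$, it fits admissible models to the window by minimizing the largest entrywise distance to the empirical tables. A reading of sensor $s-1$ is *linked* to a reading of sensor $s$ if both have fitted probability at least $\rho/2$ and their fitted score is at least $(\kappa+g_m(a))/2$. The update is

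$$R_s=\{z:\ \text{some }y\in R_{s-1}\text{ is linked to }z\}. \tag{4}$$

The last student names any member of $R_k$.

### C. Analysis

The first lemma shows that a score above $\kappa$ certifies a label.

*Lemma 3:* Let $r,r'\in\Delta$ and $m\in\{1,2,3\}$.

1) If $r_1>\kappa$, then $r_j<\kappa$ for all $j\ne1$. Thus a reading of precision greater than $b$ is valid.
2) If $r_1>\kappa$ and $S_m(r,r')>\kappa$, then $r'_1>\kappa$.
3) If $r$ and $r'$ have precision at least $a$, then $S_m(r,r')\ge g_m(a)$.

*Proof:* For $j\ne1$,

$$w_1r_1+w_jr_j\le1\le(w_1+w_j)\kappa. \tag{5}$$

This proves part 1, and part 2 follows for $m=3$.

For the other modes, suppose that $r'_1\le\kappa<r_1$. Some point $v$ of the segment from $r$ to $r'$ has $v_1=\kappa$. By (5), all its coordinates are at most $\kappa$. Hence $S_2\le\|v\|^2\le\kappa\langle v,\mathbf 1\rangle=\kappa$.

Next let $\mu=\max_{j\ne1}r_j<r_1$. Then

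$$S_1\le w_1r_1r'_1+\mu(1-w_1r'_1)\le\kappa(w_1r_1+w_2\mu)\le\kappa .$$

The second inequality holds because the preceding expression increases with $r'_1$ and $1-w_1\kappa=w_2\kappa$. The third uses the minimality of $w_2$. This proves part 2.

Part 3 is immediate for $m=1,3$. For $m=2$, each point of the segment has some precision $a'\ge a$. The Cauchy–Schwarz inequality on the coordinates $j\ne1$ bounds its squared norm below by $g_2(a')\ge g_2(a)$. ∎

The level $b$ in part 1 cannot be lowered, since the profile $\kappa(e_1+e_2)$ has precision $b$ and is not valid. The next lemma shows that the repeated inversions in (3) do not amplify errors geometrically.

*Lemma 4:* For all sufficiently small $\delta>0$,

$$\Pr\Big(\max_{s\le k}\|\widehat F_s-F_s\|>\delta\Big)\le\frac{Ck}{n\delta^2}.$$

*Proof:* The errors $N_s=\widehat P_{s,s-1}-P_{s,s-1}$ are independent and centered, with $\mathbb E\|N_s\|^2\le1/n$. Put

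$$\Gamma_s=(\widehat F_{s-1}^+F_{s-1})^{\mathrm T},\qquad E_s=N_s(\widehat F_{s-1}^+)^{\mathrm T},\qquad Z_s=\widehat F_s^+E_s .$$

Then $\Gamma_1=I$ and $\widehat F_s=F_s\Gamma_s+E_s$. If $\widehat F_s$ has rank $L$, multiplication by $\widehat F_s^+$ gives $\Gamma_{s+1}^{\mathrm T}\Gamma_s=I-Z_s$. Let $H_s=\Gamma_s$ for odd $s$ and $H_s=\Gamma_s^{-\mathrm T}$ for even $s$. Whenever the inverses exist,

$$H_{s+1}=\begin{cases}H_s(I-Z_s)^{-1},&s\text{ odd},\\ H_s(I-Z_s^{\mathrm T}),&s\text{ even}.\end{cases} \tag{6}$$

Fix a small constant $\eta>0$. Call step $s$ *regular* if $H_s$ is defined, $\|H_s-I\|\le\eta$, and all $L$ singular values of $\widehat F_{s-1}$ are at least $\sigma/2$. Regularity depends only on $N_1,\dots,N_{s-1}$. At a regular step with $\|N_s\|\le\eta$,

$$\|\widehat F_s-F_s\|\le\|F_s\Gamma_s-F_s\|+\|E_s\|\le C(\|H_s-I\|+\|N_s\|)\le\sigma/2 . \tag{7}$$

The pseudoinverse is uniformly Lipschitz within distance $\sigma/2$ of $F_s$. Thus $Z_s=(F_s\Gamma_s)^+E_s+O(\|N_s\|^2)$, and (6) becomes

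$$H_{s+1}-H_s=\Lambda_s(N_s)+O(\|N_s\|^2).$$

Here $\Lambda_s$ is a linear map of norm at most $C$, determined by $N_1,\dots,N_{s-1}$. Set $\Lambda_s=0$ at steps that are not regular.

The partial sums of $\Lambda_s(N_s)$ form a martingale with second moment at most $Ck/n$. By the Doob and Markov inequalities, with probability at least $1-Ck/(n\delta^2)$ all these sums have norm at most $\delta$ and $\sum_{s\le k}\|N_s\|^2\le\delta^2$.

On this event, regularity of steps $1,\dots,s$ gives $\|H_{s+1}-I\|\le\delta+C\delta^2\le2\delta\le\eta$. Together with (7), this makes step $s+1$ regular. By induction, all errors are at most $C\delta$. Rescaling $\delta$ completes the proof. ∎

The lower bound uses two descriptions of the sensors that separate gradually while each retains an alarm. Call a vector *off-target* if some coordinate strictly exceeds its first coordinate.

*Definition 5:* A *drift of precision $a$* consists of invertible matrices $G^i(t)$ and profiles $u^i(t),v^i(t)\in\Delta$, for $i\in\{0,1\}$, that are Lipschitz in $t\in[0,1]$ and have the following properties.

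(a) $G^i(0)=I$. For all $t$, $G^i\mathbf 1=\mathbf 1$ and $\langle G^0r,G^1r'\rangle=\langle r,r'\rangle$ for all $r,r'\in\mathbb R^L$.

(b) For all $t$, the vectors $G^iu^i$ and $G^iv^i$ lie in $\Delta$, and both $u^i$ and $G^iv^i$ have precision at least $a$.

(c) For all $t$, each of $u^0,v^0$ has positive inner product with each of $u^1,v^1$.

(d) At $t=1$, the vectors $v^i$, $G^iu^i$, $-(u^i+v^i)$, and $-G^i(u^i+v^i)$ are off-target.

The drift is *symmetric* if it does not depend on $i$.

*Lemma 6:* Suppose that $L\ge4$, or that $L=3$ and the priors are equal. Then there exist a drift of precision $a_1$ and a symmetric drift of precision $a_2$.

The constructions are given in the Appendix.

*Theorem 7 (Main Result):* Let Assumptions 1 and 2 hold, and let $a_m$ be given by (2).

1) In every mode, $\varepsilon_m(k,n)\le Ck/n$.

2) If $a>a_m$, then $\varepsilon_m(k,n)\le Ck\,e^{-cn}$.

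3) Suppose that $L\ge4$, or that $L=3$ and the priors are equal. There are $\rho_0,\sigma_0>0$, depending only on the prior, with the following property. If $m\in\{1,2\}$, $a\le a_m$, $D\ge L+2$, $\rho\le\rho_0$, and $\sigma\le\sigma_0$, then for any founders

$$\varepsilon_m(k,n)\ge\frac12-C\sqrt{\frac nk}.$$

*Proof of part 1:* The quantity $w_1\ell_1^k(y)-b\,p_k(y)$ is a linear function of row $y$ of $F_k$. It is at least $\rho(a-b)$ at an alarm, and by Lemma 3 it is positive only at valid readings. Name the reading that maximizes the same function of $\widehat F_k$. This succeeds whenever $\|\widehat F_k-F_k\|$ is below a fixed constant, so Lemma 4 applies.

*Proof of part 2:* Let $\gamma=(g_m(a)-\kappa)/4>0$. There is a $\delta>0$ such that any two admissible windows whose tables differ entrywise by at most $2\delta$ have the following properties:

- Their reading probabilities differ by at most $\rho/4$.
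- Their scores differ by at most $\gamma$ on all pairs of readings that have probability at least $\rho/4$ in both windows.

The first property follows by summing table entries. If the second failed for every $\delta$, compactness and continuity would give two admissible windows with equal tables and unequal scores, contrary to Section III-A.

By Hoeffding's inequality, all empirical window tables are entrywise within $\delta$ of the truth with probability at least $1-6D^3k\,e^{-2n\delta^2}$. On this event, all fitted tables are within $2\delta$ of the truth.

Every linked pair then has true score at least $\kappa+\gamma$. By Lemma 3(2) and induction, every member of every $R_s$ has precision greater than $b$. By Lemma 3(3), alarms of consecutive sensors have fitted score at least $g_m(a)-\gamma$. Their fitted probabilities are at least $3\rho/4$, so they are linked. Hence $R_k$ is nonempty and contains only valid readings.

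*Proof of part 3:* Take the drift of precision $a_m$ from Lemma 6. For each $(t,i)$, suppressing these indices, define a sensor by the $L+2$ likelihood vectors

$$\rho_0u,\qquad\rho_0v,\qquad h_j=\frac{\mathbf 1-\rho_0(u+v)}L+\eta\Big(e_j-\frac{\mathbf 1}L\Big),\quad 1\le j\le L. \tag{8}$$

Any further readings have probability zero. Define its *twin* by applying $G$ to every vector in (8). Both lists sum to $\mathbf 1$.

Choose first $\rho_0>0$ and then $\eta>0$ small. All coordinates of $h_j$ and $Gh_j$ are then at least $1/(2L)$, uniformly in $(t,i)$. By (d), we can also ensure that $h_j$ and $Gh_j$ are off-target at $t=1$.

Both lists are now measurement models. By (b), the first reading of the sensor and the second reading of its twin are alarms. The span of (8) contains $\mathbf 1$ and all differences $e_j-e_{j'}$, so both models have rank $L$. Compactness in $t$ gives a uniform lower bound $\sigma_0$ on their singular values. Thus all these models are admissible. At $t=1$, no reading is valid for both a sensor and its twin.

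We may assume that $k$ exceeds a large constant, since the claim is otherwise trivial for large $C$. Put

$$t_s=\max(s-M,0)/(k-M).$$

In one lineage, student $s$ has the model (8) with $t=t_s$ and $i=s\bmod2$. In a second lineage, every student is replaced by its twin. The first $M$ students coincide in the two lineages, so sessions involving founders have identical laws.

Consider a session between students $s$ and $s'$, with parities $i$ and $i'$. Either $i\ne i'$ or the drift is symmetric. By (1) and (a), the difference between corresponding table entries in the two lineages has the form

$$\big\langle G^i(t_s)\ell,\ \big(G^{i'}(t_{s'})-G^{i'}(t_s)\big)\ell'\big\rangle=O(1/k).$$

All entries on the first $L+2$ readings are bounded below by a positive constant. For pairs among the first two readings, this follows from (c) and continuity. For the other pairs, it follows from the lower bound on $h_j$.

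The chi-square divergence per observation is therefore $O(k^{-2})$, and it bounds the Kullback–Leibler divergence. There are at most $Mkn$ independent observations, so the total divergence is at most $Cn/k$. By Pinsker's inequality, the total variation distance $V$ between the two laws of the data is at most $C\sqrt{n/k}$.

No answer is valid in both lineages. As in the usual two-point method [11], the two failure probabilities of any rule consequently sum to at least $1-V$. ∎

*Remark 8 (Lifetime):* Define the lifetime as the first $k$ for which $\varepsilon_m(k,n)>1/4$. It is at least exponential in $n$ when $a>a_m$. Under the conditions of part 3 it is $\Theta(n)$, including at $a=a_m$. Equivalently, the session length needed to reach generation $k$ drops from $\Theta(k)$ to $O(\log k)$ at the threshold. The value $a_2$ is the same for every fixed $M\ge2$.

*Remark 9 (Labels Outlive Calibration):* Lemma 4 estimates $F_k$ at rate $\sqrt{k/n}$. In modes 1 and 2 this rate is optimal on both sides of the threshold, provided that some model has positive entries and satisfies the inequalities in both assumptions strictly.

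To see this, let $k\ge2M$ and give every student that model. In a second lineage, rotate the likelihood vectors of student $s$ through the angle $\theta t_s$ in a fixed plane orthogonal to $\mathbf 1$. For small $\theta$ these models are admissible, and the last ones are at distance at least $c\theta$. The calculation above bounds the divergence by $Cn\theta^2/k$. Taking $\theta=c\min(1,\sqrt{k/n})$ forces an error of that order with probability at least $1/4$ in one of the lineages. Above the threshold, the label thus remains correct long after accurate calibration has become impossible.

*Remark 10 (Variations):*

1) *Two States:* For $L=2$, one has $\kappa=1$, $b=w_1$, and $S_1(r,r')=1+(w_1/w_2)(r_1-1)(r_1'-1)$. Two alarms then have score at least $g_2(a)>\kappa$ for every $a>b$. The proof of part 2 applies with $g_2$ in place of $g_1$. Binary problems, such as the one simulated in [1], therefore have no additional threshold.

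2) *Sets of Readings:* For equal priors, part 3 also holds if the task is to name any set of readings with precision greater than $1/2$. Choose $\cos\theta_1\le\sqrt2-1$ in (10), and take $\rho_0,\eta$ small. In each construction, every final reading has the same probability in both lineages, and its two precisions sum to at most 1. The same is then true of every set.

## IV. Examples and Discussion

The following values are computed from (2).

| Prior | Joint, $a_3$ | Separate, $a_2$ | Single, $a_1$ |
|---|---|---|---|
| 3 equally likely states | 0.500 | 0.667 | 0.707 |
| 4 equally likely states | 0.500 | 0.683 | 0.707 |
| 10 equally likely states | 0.500 | 0.700 | 0.707 |
| $(0.1,0.3,0.3,0.3)$ | 0.250 | 0.467 | 0.500 |

Loss of meaning can occur with well-conditioned sensors and frequent alarms. Take three equally likely states, three readings, and one instructor per student. Let

$$p(Y_s=y\mid X=j)=\frac13\Big[1+\frac2{\sqrt3}\cos\Big(\psi_s+\frac{2\pi(y-j)}3\Big)\Big].$$

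If $\psi_s$ is within $\pi/6$ of a multiple of $2\pi/3$, this model is admissible with $\rho=\sigma=1/3$ and $a=2/3$. In fact, every reading indicates its most likely state with probability at least $2/3$.

Put $\phi_s=2\pi s/(3k)$ for $0\le s\le k$. In the first lineage, let $\psi_s=-\phi_s/2$ while $\phi_s\le\pi/3$, and let $\psi_s=\pi/3-\phi_s/2$ afterward. In the second lineage, use $\psi_s+\phi_s$. Both are admissible and have the same founder, but their last sensors differ by a cyclic renaming of the states.

The tables of the first lineage are

$$P_{s,s-1}(y,z)=\frac19\Big[1+\frac23\cos\Big(\psi_s-\psi_{s-1}+\frac{2\pi(y-z)}3\Big)\Big]\ge\frac1{27}.$$

In the second lineage, the argument of the cosine is shifted by $2\pi/(3k)$. The chi-square divergence per observation is at most $\frac23(2\pi/(3k))^2$, so the total Kullback–Leibler divergence is at most $8\pi^2n/(27k)$. At $k=100n$, every rule fails on one of these lineages with probability greater than $0.43$.

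## V. Summary and Conclusion

Former students can preserve a label for exponentially many generations if their alarms are precise enough. A single instructor raises the required precision from $b$ to $\sqrt b$. Additional instructors consulted separately recover part of this loss, and two simultaneous instructors recover all of it. The lower bounds concern the worst case and do not say that every lineage below the threshold fails.

The following questions remain open.

1) *Three States With Unequal Priors:* Parts 1 and 2 of Theorem 7 hold, but sharpness of $a_1$ and $a_2$ is not established.
2) *An Alarm for Every State:* For three equally likely states and one instructor, Theorem 7 and Section IV place the threshold under this stronger assumption between $2/3$ and $1/\sqrt2$.
3) *Pooled Readings:* For unequal priors, the threshold for naming a set of readings has not been determined.

## Appendix

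### A. Proof of Lemma 6 for $L\ge4$

Both drifts come from one construction. Let $Q$ be a nondegenerate symmetric bilinear form on $\mathbb R^3$. Let $J^0,J^1:\mathbb R^3\to\mathbf 1^\perp$ be linear maps with

$$\langle J^0\xi,J^1\zeta\rangle=Q(\xi,\zeta). \tag{9}$$

Nondegeneracy implies that $J^i$ is injective and that $\mathbb R^L=\operatorname{range}J^i\oplus(\operatorname{range}J^{1-i})^\perp$. For an invertible map $T$ of $\mathbb R^3$, define $\widetilde T$ by $Q(T\xi,\widetilde T\zeta)=Q(\xi,\zeta)$. Using the two decompositions, set

$$G^0(J^0\xi+h)=J^0T\xi+h,\qquad G^1(J^1\xi+h)=J^1\widetilde T\xi+h .$$

Any Lipschitz path of invertible maps $T$ starting at $I$ then gives property (a).

Suppose that $\xi_\theta$, $0\le\theta\le\theta_1$, is a smooth path on which $Q(\xi_\theta,\xi_\theta)=\kappa-1$. Suppose also that $\nu_\theta=\xi_0+\xi_\theta$ satisfies $Q(\nu_\theta,\nu_\theta)>0$. The map

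$$T_\theta\zeta=\frac{2Q(\zeta,\nu_\theta)}{Q(\nu_\theta,\nu_\theta)}\nu_\theta-\zeta$$

preserves $Q$, so $\widetilde T_\theta=T_\theta$, and it exchanges $\xi_0$ and $\xi_\theta$.

The map $T_0$ fixes $\xi_0$ and equals $-I$ on the $Q$-orthogonal plane. In a first stage, join $I$ to $T_0$ by rotating that plane through angles from $0$ to $\pi$ while fixing $\xi_0$. Any basis of the plane may be used, with an orthonormal one chosen when $Q$ is Euclidean. The corresponding maps $\widetilde T$ also fix $\xi_0$. In a second stage, follow $T_\theta$.

With $\theta=0$ throughout the first stage, put

$$u^i=\mathbf 1+J^i\xi_0,\qquad v^i=\mathbf 1+J^i\xi_\theta .$$

Then $G^i$ always exchanges $u^i$ and $v^i$. The inner products in (c) are $\kappa$ and $1+Q(\xi_0,\xi_\theta)$. It remains to choose $Q$, $J^i$, and $\xi_\theta$.

*Precision $a_1$:* Take $Q(\xi,\zeta)=\kappa(\xi_1\zeta_1+\xi_2\zeta_2)-\xi_3\zeta_3$ and

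$$J^i\zeta=\sqrt{\frac\kappa{w_1}}\,\zeta_1e_1+\sqrt{\frac\kappa{w_2}}\,\zeta_2e_2+\frac{\zeta_3-\sqrt b\,\zeta_1-\sqrt{1-b}\,\zeta_2}{w_{3+i}}\,e_{3+i}-\zeta_3\mathbf 1 .$$

Since $\kappa w_1=b$ and $\kappa w_2=1-b$, these maps have ranges in $\mathbf 1^\perp$ and satisfy (9). Let $\xi_\theta=(\cos\theta,\sin\theta,1)$, and choose $\theta_1\in(0,\pi/2)$ with

$$2/\kappa-1<\cos\theta_1<\sqrt b . \tag{10}$$

This is clearly possible if $\kappa\ge2$. If $\kappa<2$, then $w_3+w_4\ge2w_2$ gives

$$\sqrt b>b=1-\kappa w_2>1-2w_2\ge1/\kappa>2/\kappa-1 .$$

By (10), $Q(\nu_\theta,\nu_\theta)=2\kappa(1+\cos\theta)-4>0$. The inequality $\sqrt b\cos\theta+\sqrt{1-b}\sin\theta\le1$ puts $u^i$ and $v^i$ in $\Delta$, and $u^i$ has precision $\sqrt b$. This proves (b). Property (c) holds because $1+Q(\xi_0,\xi_\theta)=\kappa\cos\theta>0$.

At $\theta_1$, (10) gives $v^i_1<\kappa<v^i_2$. Moreover, coordinate $4-i$ of $u^i+v^i$ is zero, while its first coordinate is positive. This proves (d).

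*Precision $a_2$:* The vectors $d_j=e_j/w_j-\mathbf 1$, $j=1,2$, are linearly independent and lie in $\mathbf 1^\perp$. Let $Q$ be Euclidean, and let $J^0=J^1=J$ be an isometry onto a three-dimensional subspace of $\mathbf 1^\perp$ containing them. The resulting drift is symmetric.

For $0\le\theta\le1$, let $J\xi_\theta$ be the vector of length $\sqrt{\kappa-1}$ in the direction of $(1-\theta)d_1+\theta d_2$. Write it as $\lambda_1d_1+\lambda_2d_2$ with $\lambda_1,\lambda_2\ge0$. Linear independence gives $\nu_\theta\ne0$.

The vector $d=\kappa(e_1+e_2)-\mathbf 1$ satisfies

$$\|d\|^2=\langle d,d_1\rangle=\langle d,d_2\rangle=\kappa-1 .$$

The Cauchy–Schwarz inequality for $d$ and $J\xi_\theta$ therefore gives $\lambda_1+\lambda_2\le1$. Hence

$$v=(1-\lambda_1-\lambda_2)\mathbf 1+\lambda_1e_1/w_1+\lambda_2e_2/w_2\in\Delta .$$

At $\theta=0$, one has $\lambda_2=0$ and $\lambda_1^2=(\kappa-1)/(1/w_1-1)<1$. Thus $u$ has positive coordinates and precision $w_1+\lambda_1(1-w_1)=a_2$, which proves (b) and (c). At $\theta=1$, one has $v_2>v_1$ and $(u+v)_1>(u+v)_3$, which proves (d).

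### B. Proof of Lemma 6 for Three Equally Likely States

Profiles are written here as probability vectors, that is, divided by 3. Precision is then the first coordinate.

*Precision $a_2=2/3$:* Let $G(t)$ be the rotation through $2\pi t/3$ about $\mathbf 1$, and set $u=(2/3,1/6,1/6)$ and $v=G^{-1}u$. The orbit of $u$ is the inscribed circle of the probability simplex, which also appears in the scattering condition of [5]. This gives (a) and (b), and positivity of $u$ gives (c). Since $G(1)$ permutes the coordinates cyclically, (d) follows.

*Precision $a_1=1/\sqrt2$:* Put $\alpha=1/\sqrt2$ and $x=(\alpha,1-\alpha,0)$. Let $\tau$ exchange coordinates 2 and 3, and let $B(\xi,\zeta)=\xi^{\mathrm T}\tau\zeta$. Move two probability vectors through the following stages.

| Range of $\lambda$ | $x^-$ | $x^+$ |
|---|---|---|
| $\alpha$ to $1$ | $(\lambda,1-\lambda,0)$ | $(\frac1{2\lambda},1-\frac1{2\lambda},0)$ |
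| $0$ to $\alpha$ | $(1-\lambda,0,\lambda)$ | $(\frac12,\frac12,0)$ |
| $0$ to $1$ | $(1-\alpha,0,\alpha)$ | $(1-\lambda)(\frac12,\frac12,0)+\lambda(0,\alpha,1-\alpha)$ |

Direct substitution shows that, throughout,

$$B(x^-,x^+)=B(x,x)=\tfrac12,\qquad B(x,x^\pm)>0. \tag{11}$$

Define $G$ by $G\mathbf 1=\mathbf 1$, $Gx^-=x$, and $Gx=x^+$. The determinant

$$\det[\mathbf 1,x,\zeta]=\alpha\zeta_2-(1-\alpha)\zeta_1-(2\alpha-1)\zeta_3$$

is negative at $x^-$ and positive at $x^+$, except at the starting point. Away from that point, $G$ is therefore well defined and invertible. In the first stage it is equivalently specified by

$$G\mathbf 1=\mathbf 1,\qquad Gx=x^+,\qquad G(e_1-e_2)=(\alpha/\lambda)(e_1-e_2),$$

so it extends smoothly to the starting point with value $I$.

The identity $B(G\xi,\zeta)=B(\xi,G\zeta)$ holds on the basis $\mathbf 1,x^-,x$. For equal arguments it follows from symmetry of $B$. For pairs involving $\mathbf 1$ it holds because $x$ and $x^\pm$ sum to one, and for the remaining pair it is (11). Consequently $G^{-\mathrm T}=\tau G^{-1}\tau$. Set

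$$G^0=G,\quad u^0=x,\quad v^0=x^-,\qquad G^1=G^{-\mathrm T},\quad u^1=\tau x,\quad v^1=\tau x^+ .$$

Property (a) follows. Since $G^1u^1=\tau x^-$ and $G^1v^1=\tau x$, property (b) holds. Property (c) follows from (11). At the endpoint, $x^-$ and $x^+$ are off-target, $x+x^-=(1,1-\alpha,\alpha)$, and $x+x^+=(\alpha,1,1-\alpha)$. This proves (d). ∎

### C. Uniqueness From Three Sensors

Section III-A uses the following special case of Kruskal's theorem.

*Theorem 11 [3]:* Let $L\ge2$, and let each of the families $\{f_j\}$, $\{f'_j\}$, $\{f''_j\}$, $1\le j\le L$, be linearly independent. Then every expression of $\sum_jf_j\otimes f'_j\otimes f''_j$ as a sum of $L$ rank-one tensors has the same summands, up to order.

In a triple table the summands are $w_j$ times products of probability vectors, so normalization determines the individual factors.
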